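\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lr}[2]{\llbracket #1;#2\rrbracket}
\newcommand{\ourparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Net}{Net}
\DeclareMathOperator{\vol}{vol}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\bf Piecewise Affine Multi-Party Computations:\\ A Classification of the Inevitable Leakage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

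\begin{abstract}
Many secure computations admit several acceptable outputs: a seller may be content with a nearly optimal price, and a statistician with an approximate median. The choice of output affects how much is revealed about the inputs. We determine the least possible leakage, up to an additive constant, for every fixed specification built from affine inequalities and congruences in which each of $n$ parties holds one integer between $1$ and $m$. Leakage is the min-entropy leakage about one input, in the worst case over independent priors. We prove that, as $m$ grows, it has exactly $2n+1$ possible behaviours: $(\log m)/\nu$ for an integer $1\le\nu\le n$, one of the iterated logarithms $\log^{(2)}m,\dots,\log^{(n+1)}m$, or a constant. The behaviour can be computed from the specification. It is attained by a deterministic mechanism that never errs, and no randomised mechanism with a fixed positive success probability on every input saves more than a constant number of bits. In a digital goods auction, we show that securing a fixed rational fraction $0<\alpha<1$ of the best revenue obtainable by selling at least $k$ items at one price has least leakage $\log^{(k+1)}m+\cO(1)$.
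\end{abstract}

\section{Introduction}

Secure Multi-Party Computation (SMC) \cite{yao} hides everything about the participants' inputs except what follows from the output. Ah-Fat and Huth \cite{auction} asked whether this remaining leakage is inevitable, and under which conditions. They measured it by min-entropy for the optimal price of a digital goods auction. For $n=2$ or $3$ bids drawn uniformly from $\{1,\dots,m\}$, they showed that a bid retains only $\log n+o(1)$ of its $\log m$ bits once the price is opened.

That result concerns one function. Inevitability concerns all the ways of meeting the participants' needs, and those needs are usually expressed by a \emph{specification}, which lists the acceptable outputs for each input. One may round, add noise, or choose between acceptable outputs by any other rule. For small input spaces, good noise distributions can be found by numerical optimisation \cite{tradeoff}. Such computations do not say what the best mechanism leaks on a large input space.

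The aim of this work is to answer that question for all \emph{piecewise affine} specifications, that is, those definable in Presburger arithmetic. They cover auction prices, market-clearing prices, sums and order statistics, with additive, multiplicative or rank tolerances, and with any number of outputs. We fix the specification and the number $n$ of parties, give each party one integer in $\{1,\dots,m\}$, and let $m$ grow. We measure the min-entropy leakage about one input in the worst case over independent priors. We prove that the least leakage is, up to $\cO(1)$ bits, one of
\[
\log m,\ \ \tfrac12\log m,\ \ \dots,\ \ \tfrac1n\log m,\qquad
\log^{(2)}m,\ \ \log^{(3)}m,\ \ \dots,\ \ \log^{(n+1)}m,\qquad 0,
\]
where $\log^{(k)}$ is the $k$-fold logarithm. All these values occur, so there are five classes of two-party specifications and seven classes of three-party specifications. An algorithm finds the class of a given specification. Moreover, randomisation is worth only $\cO(1)$ bits, even to a mechanism that may fail $99\%$ of the time.

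Digital goods auctions already display all the iterated logarithms. The optimal price leaks $\log m-\cO(1)$ bits. A price earning $99\%$ of the optimal revenue needs to leak only $\log\log m+\cO(1)$ bits. If the seller asks for $99\%$ of the best revenue from selling at least $k$ items, the least leakage is $\log^{(k+1)}m+\cO(1)$ bits.

Section~\ref{sec:related} reviews related works and Section~\ref{sec:back} sets up the model. Section~\ref{sec:spec} attaches a growth rate to every piecewise affine specification. We show that this rate is achievable in Section~\ref{sec:upper} and inevitable in Section~\ref{sec:lower}, which gives the classification in Section~\ref{sec:class}. Auctions are treated in Section~\ref{sec:auction}. Section~\ref{sec:discu} discusses the limits of the results and Section~\ref{sec:conclu} concludes.

\section{Related Works}
\label{sec:related}

Our question draws on three areas, and our proofs on some classical combinatorics.

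\ourparagraph{Secure Multi-Party Computation}
Beimel et al.\ \cite{bcnw,bmnw} observed that the choice of a solution to a search problem can itself leak information, and studied algorithms that reveal nothing beyond the set of solutions. Feigenbaum, Jaggard and Schapira \cite{fjs} quantify what a protocol reveals beyond its output. We instead minimise what the output reveals. The closest works are the analyses of three-party affine functions and of auctions on large input spaces \cite{affine,auction}, and the optimisation of output noise in \cite{tradeoff}. We are not aware of an earlier classification of the least leakage over all mechanisms for a language of multi-party specifications.

\ourparagraph{Differential Privacy}
The \emph{interior point problem} asks for a number between the smallest and the largest input. Bun, Nissim, Stemmer and Vadhan \cite{bnsv} proved that solving it with approximate differential privacy requires $\Omega(\log^*m)$ participants, and Cohen et al.\ \cite{clnss} gave a nearly matching algorithm. We borrow two ideas from \cite{bnsv}. Their algorithm recurses on the lengths of common prefixes, as does our Lemma~\ref{lem:net}. Their lower bound encodes a smaller instance in the orders of magnitude of a larger one, as does Case~3 of our Proposition~\ref{prop:lower}. Here the number of parties is fixed, and we determine the leakage to within $\cO(1)$ bits. Our main work is to show that interior point problems account for every unbounded leakage of order $o(\log m)$ among piecewise affine specifications.

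\ourparagraph{Quantitative Information Flow}
Min-entropy leakage was advocated by Smith \cite{smith}. Its maximum over priors \cite{braun} bounds the leakage for all gain functions \cite{gleak} and is also called maximal leakage \cite{issa}. We use the version for one individual from \cite{alvim}. Optimal mechanisms are known in several single-secret settings \cite{wu,paak}. In particular, Wu, Wagner and Suh \cite{wu} show that mixtures of two deterministic mechanisms are optimal for a class of cost functions.

\ourparagraph{Combinatorial Tools}
The prefix recursion goes back to the stepping-up lemma of Ramsey theory \cite{ehr}, and its two-party case is the usual hub labelling \cite{chkz} of a path. Describing a direction to infinity by a flag of subspaces is classical in the theory of orderings \cite{robbiano}. Widely separated scales are also used for a decidability result by Bukh and Matou\v{s}ek \cite{bukh}.

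\section{Background}
\label{sec:back}

We write $\lr ab$ for the integers from $a$ to $b$. Logarithms are in base $2$, and $\log^{(0)}m=m$. The coordinate vectors of $\R^n$ are $e_1,\dots,e_n$.

A \emph{specification} $R$ assigns a non-empty set $R(x)\subseteq\Z^d$ of acceptable outputs to every input $x\in\Z_{>0}^n$. A \emph{mechanism} $M$ assigns a distribution $M(\cdot\mid x)$ on outputs to every $x\in\lr1m^n$. It may depend on $m$ in any way. It is \emph{$s$-correct} if, on every input, its output is acceptable with probability at least $s$.

For random inputs $X_1,\dots,X_n$ and output $O$, the vulnerabilities of $X_i$ are
\[
\V(X_i)=\max_{x_i}p(x_i),\qquad \V(X_i\mid O)=\sum_o\max_{x_i}p(x_i,o).
\]
The min-entropies are $\HH=-\log\V$, and the leakage is $\HH(X_i)-\HH(X_i\mid O)$.

A \emph{line in direction $i$} is a set of inputs obtained by fixing all coordinates except the $i$-th. The \emph{capacity} of $M$ is
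\[
\Lambda(M)=\max_{\text{lines }\mathcal L}\ \sum_o\max_{x\in\mathcal L}M(o\mid x).
\]
If $X_i$ is independent of the other inputs $X_{-i}$, then
\[
\V(X_i\mid O)=\sum_o\max_{x_i}p(x_i)\sum_{x_{-i}}p(x_{-i})M(o\mid x)\le\V(X_i)\,\Lambda(M).
\]
Equality holds when the input is uniform on a worst line. Thus $\log\Lambda(M)$ is the largest leakage about one input over independent priors. It is also the largest leakage to a coalition of all the other parties.

Capacity is convex in $M$ and does not increase when the output is post-processed. For a deterministic mechanism, it is the largest number of different outputs on a line. We use the same definition for mechanisms defined on only some inputs. The quantity we wish to determine is
\[
\Lambda_s(R,m)=\inf\{\Lambda(M)\mid M\text{ is $s$-correct for $R$ on }\lr1m^n\}.
\]

A set of integer vectors is \emph{piecewise affine} if it is a Boolean combination of affine inequalities and congruences with integer coefficients. By Presburger's theorem \cite{presburger}, such sets are effectively closed under projection, and their emptiness is decidable.

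\begin{assumption}
\label{ass}
The set $\{(x,o)\mid o\in R(x)\}$ is piecewise affine. The specification $R$ and the probability $s\in(0,1]$ are fixed while $m$ tends to infinity. Implicit constants may depend on them, but not on $m$ or on the mechanism.
\end{assumption}

\section{Piecewise Affine Specifications}
\label{sec:spec}

We first break a specification into elementary constraints. We then describe the ways in which an input can be large, and attach a growth rate to each.

\subsection{Atoms and Clauses}

An \emph{atom} is a list of pairs $(\beta_h,b_h)$, $1\le h\le\eta$. Each $\beta_h$ is an integer affine function of the input, each $b_h$ is an affine function of the output, and $\sum_hb_h=0$ identically. The pair $(x,o)$ \emph{satisfies} the atom if $b_h(o)\le\beta_h(x)$ for all $h$. The \emph{slack} of the atom is $\gamma=\sum_h\beta_h$. For instance, $x_2\le o\le x_1$ is the atom with $\beta=(x_1,-x_2)$ and $b=(o,-o)$, and its slack is $x_1-x_2$.

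A \emph{certificate} for the atom at $x$ is a real vector $(c_h)$ such that
\[
c_h\le\beta_h(x)\ \text{ for all }h,\qquad \sum_hc_h\ge0.
\]
A \emph{clause} is a piecewise affine set $D$ of inputs together with finitely many atoms, possibly none, whose slacks are non-negative on $D$. A \emph{description} of $R$ is a finite family of clauses such that, whenever $o\in R(x)$, some clause has $x\in D$ and has all its atoms satisfied by $(x,o)$.

A description gives a necessary condition for acceptability, which is all that our lower bounds need. The upper bounds need the following converse.

\begin{lemma}
\label{lem:clauses}
One can compute a description of $R$ with the following property. For each clause and each $x\in D\cap\lr1m^n$, any family of certificates at $x$, one per atom, determines a set of $\cO(1)$ outputs that meets $R(x)$. This set depends only on the clause, the certificates and $m$.
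\end{lemma}

\begin{proof}
Let $q$ be a common multiple of the moduli in $R$. After fixing the residues of $x$ and $o$ modulo $q$ and passing to disjunctive normal form, the graph of $R$ is a finite union of sets
\[
\{(x,\,o^0+qw)\mid x\in D',\ w\in\Z^d,\ Aw\le B(x)\}.
\]
Here $D'$ is a residue class of inputs, $A$ is an integer matrix and $B$ is an integer affine map. Each such set gives a clause, whose set $D$ is its projection on $x$. The cone $\{\mu\ge0\mid\mu^TA=0\}$ is generated by finitely many non-zero integer vectors. Each generator $\mu$ gives an atom, indexed by the rows $h$ with $\mu_h>0$:
\[
\beta_h=\mu_hB_h,\qquad b_h(o)=\mu_hA_h(o-o^0)/q.
\]
These clauses form a description of $R$.

Given certificates at $x$, let $B'_h$ be the largest of $\min_{\lr1m^n}B_h$ and the numbers $c_h/\mu_h$ supplied by the certificates. Then $B'\le B(x)$, and $\mu^TB'\ge0$ for every generator. By Farkas' lemma, $Aw'\le B'$ has a real solution $w'$, which we choose as a function of $B'$.

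We now use the proximity theorem of Cook, Gerards, Schrijver and Tardos \cite{cook}, with zero objective. It states that if a system with integer matrix $A$ has an integer solution, then every real solution is within distance $C_A$ of an integer solution, where $C_A$ depends only on $A$. It applies to $Aw\le B(x)$ because $x\in D$. So one of the outputs $o^0+qw$ with $w\in\Z^d$ and $\|w-w'\|\le C_A$ is acceptable.
\end{proof}

\subsection{Regimes}

Fix a description. Choose a modulus $q$ and a finite set $\Phi$ of integer affine functions, including $x_1,\dots,x_n$, such that membership of $x$ in each set $D$ depends only on $x\bmod q$ and on the signs of $\varphi(x)$ for $\varphi\in\Phi$. Signs lie in $\{-,0,+\}$, and $\bar\varphi$ denotes the linear part of $\varphi$.

We will study inputs of the form $t_1v_1+\dots+t_rv_r+\cO(1)$ with $t_1\gg\dots\gg t_r\gg1$.

\begin{definition}
A \emph{frame} is a sequence of linearly independent vectors $v_1,\dots,v_r\in\R^n$, $0\le r\le n$, with the following property. Write $W_\ell$ for the span of $v_1,\dots,v_\ell$. If $W_\ell\setminus W_{\ell-1}$ contains a coordinate vector, then $v_\ell=\pm e_i$ for some $i$. In that case the \emph{level} $\ell$ is \emph{private}. All other levels in $\lr1{r+1}$, including $r+1$, are \emph{public}. The level $\ell(i)$ of party $i$ is the least $\ell$ with $e_i\in W_\ell$, or $r+1$ if there is none.
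\end{definition}

Let $t_1,\dots,t_r$ be the linear forms that are dual to $v_1,\dots,v_r$ and vanish on $W_r^\perp$. Let $t_{r+1}$ be the constant $1$. At a private level, one party can change $t_\ell$ alone. At a public level, any $n-1$ inputs will determine its order of magnitude (Lemma~\ref{lem:line}).

For $K\ge1$, a point is \emph{$K$-separated} if $t_\ell\ge Kt_{\ell+1}$ there for all $\ell\le r$. Suppose that $\varphi$ is affine and that $\bar\varphi$ vanishes on $W_{\ell-1}$. On $K$-separated points within a fixed distance of $W_r$, we then have
\begin{equation}
\label{eq:lead}
\varphi=\bar\varphi(v_\ell)\,t_\ell+\cO(t_{\ell+1})\quad\text{if }\ell\le r,
\qquad\varphi=\cO(1)\quad\text{if }\ell=r+1,
\end{equation}
with constants independent of $K$.

\begin{definition}
A \emph{regime} is a frame together with a point $x^0\in\Z^n$. It gives each $\varphi\in\Phi$ the sign of the first non-zero term of
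\[
\bar\varphi(v_1),\ \dots,\ \bar\varphi(v_r),\ \varphi(x^0),
\]
or the sign $0$ if there is none. We require that $x_1,\dots,x_n$ receive the sign $+$. An integer point \emph{conforms} to the regime if it is congruent to $x^0$ modulo $q$ and gives every $\varphi\in\Phi$ this sign.
\end{definition}

The vectors of a frame may be irrational. The next lemma turns real points into conforming inputs while preserving lines.

\begin{lemma}
\label{lem:round}
For every regime there is a measurable map $\rho\colon W_r\to\Z^n$ such that:
\begin{enumerate}
\item $\rho(y)-y$ is bounded;
\item if $e_i\in W_r$ and $\xi\in\R$, then $\rho(y+\xi e_i)$ and $\rho(y)$ differ at most in coordinate $i$;
\item for $K$ large enough, $\rho(y)$ conforms whenever $y$ is $K$-separated.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the common kernel of those $\bar\varphi$, $\varphi\in\Phi$, that vanish on $W_r$. Let $U$ be spanned by the coordinate vectors in $W_r$. Then $U\subseteq W_r\subseteq F$, and $F'=F\cap U^\perp$ is a rational subspace. Write $y=y_U+y'$ with $y_U\in U$ and $y'\in F'$. Round each coordinate of $y_U$ down to a multiple of $q$, round $y'$ to a nearest point of $q\Z^n\cap F'$ with a fixed rule for ties, and add $x^0$ to the sum. This defines $\rho$ and gives the first two properties, as well as the right residue.

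If $\bar\varphi$ vanishes on $W_r$, then $\varphi(\rho(y))=\varphi(x^0)$. Otherwise $\varphi(\rho(y))=\varphi(y)+\cO(1)$ has the required sign by Equation~\eqref{eq:lead}.
\end{proof}

\subsection{The Rate of a Description}

Fix a regime. A clause is \emph{active} if its set $D$ contains the conforming points. Some clause is active, since conforming points exist and have acceptable outputs.

Consider an atom of an active clause. Its \emph{level} $j$ is the least index with $\bar\gamma(v_j)\ne0$, or $r+1$ if there is none. If $j\le r$, then $\bar\gamma(v_j)>0$, because $\gamma\ge0$ on the conforming points of Lemma~\ref{lem:round}. The part of $\beta_h$ that is of larger order than the slack is the linear form
\[
z_h=\sum_{\ell<j}\bar\beta_h(v_\ell)\,t_\ell.
\]
It agrees with $\bar\beta_h$ on $W_{j-1}$ and vanishes at $v_j,\dots,v_r$. Moreover $\sum_hz_h=0$.

A level $p\in\lr j{r+1}$ is \emph{usable} for the atom if, for all $h$:
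\begin{itemize}
\item[(U1)] $z_h(e_i)=0$ for every party $i$ with $\ell(i)<p$;
\item[(U2)] the first non-zero term of $\bar\beta_h(v_j),\dots,\bar\beta_h(v_{p-1})$, if there is one, is positive.
\end{itemize}
We will see that a certificate can then be issued at any precision between $t_p$ and $t_j$, and that it reveals little besides that precision. The usable levels form a possibly empty interval starting at $j$. We distinguish three kinds of atoms.
\begin{itemize}
\item The atom is \emph{free} if some usable level is public.
\item It is \emph{sliding} if it has usable levels and all are private. Their interval $\lr jp$ is its \emph{run}, and $p\le r$.
\item It is \emph{exposed} if no level is usable, that is, if (U1) fails for $p=j$. Equivalently, the least level $\ell_0$ of a party whose input occurs in some $\beta_h$ satisfies $\ell_0<j$. The interval $\lr{\ell_0}{j-1}$ is its \emph{span}.
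\end{itemize}

\begin{definition}
\label{def:rate}
A \emph{selection} in a regime chooses one non-free atom from every active clause.
\begin{itemize}
\item If all chosen atoms are exposed, its \emph{rate} is $m^{1/\nu}$, where $\nu$ is the largest number of pairwise disjoint spans among them.
\item Otherwise, merge intersecting runs of the chosen sliding atoms until disjoint intervals remain, and call these \emph{blocks}. The rate is $\log^{(k)}m$, where $k$ is the largest number of levels in a block.
\end{itemize}
The rate of the description is the fastest-growing rate of a selection in any regime, or $1$ if no regime has a selection.
\end{definition}

Both $\nu$ and $k$ lie in $\lr1n$. The following example will also be used in the proof of the lower bound.

\begin{example}
\label{ex:ip}
Let $I_k$ be the $k$-party specification that requires $x_k\le o\le x_1$ when $x_1>\dots>x_k$, and accepts every output otherwise. Describe it by one clause with the atom $\beta=(x_1,-x_k)$, $b=(o,-o)$ for decreasing inputs, and one clause without atoms for the others.

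For $k\ge2$, take $x^0=0$ and the frame $(1,\dots,1),e_1,\dots,e_{k-1}$. Only the first clause is active. Level $1$ is public and levels $2,\dots,k$ are private. The atom has level $2$, with $z_1=x_k$ and $z_2=-x_k$. Condition (U2) always holds. Since $\ell(k)=k$, condition (U1) holds exactly when $p\le k$. The run is therefore $\lr2k$, and we obtain a selection of rate $\log^{(k-1)}m$.
\end{example}

\section{Achievable Leakage}
\label{sec:upper}

In this section we use the description of Lemma~\ref{lem:clauses}, so it suffices to produce certificates that take few values on each line.

\subsection{Preliminaries}

We need a way of choosing a precision between several orders of magnitude that depends little on each of them. We adapt the prefix recursion of \cite{bnsv}.

\begin{lemma}
\label{lem:net}
Fix $N,k\ge1$. One can assign to each multiset $S$ of $N$ elements of $\lr0L$ a set $\Net(S)$ of $\cO(1)$ elements of $\lr0L$ so that:
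\begin{enumerate}
\item every closed interval that contains at least $k$ elements of $S$ meets $\Net(S)$;
\item when $N-1$ elements of $S$ are fixed, $\Net(S)$ takes $\cO(\log^{(k-1)}L)$ values.
\end{enumerate}
The constants depend only on $N$ and $k$.
\end{lemma}

\begin{proof}
For $k=1$ take the elements of $S$, and for $N<k$ take the empty set. Let $N\ge k\ge2$. Write numbers with $L'=\lceil\log(L+1)\rceil$ bits, and let $\delta(x,y)$ be the length of the longest common prefix of $x$ and $y$. Sort $S$ as $s_1\le\dots\le s_N$, and let $S'$ be the multiset of the $N-1$ numbers $\delta(s_i,s_{i+1})$. For $x\le y\le z$ we have $\delta(x,z)=\min(\delta(x,y),\delta(y,z))$. Hence inserting an element into a non-empty $S$ adds one element to $S'$ and keeps the others.

Let $\Net'$ be the set assigned to $S'$ by induction, with parameter $k-1$. For every $c\in\Net'$ and every prefix $w$ of length $c$ shared by at least two elements of $S$, put into $\Net(S)$ the numbers $w0\cdots0$ and $w1\cdots1$, and also $w10\cdots0$ if $c<L'$. Discard numbers above $L$.

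For the first property, it suffices to treat an interval $J=[s_i,s_{i+k-1}]$. Its $k$ listed elements contribute $k-1$ numbers to $S'$, and some $c\in\Net'$ lies between their minimum $\delta_0=\delta(s_i,s_{i+k-1})$ and their maximum. Two of these elements thus share a prefix $w$ of length $c$. If $c>\delta_0$, then $J$ contains numbers with and without the prefix $w$, so it contains $w0\cdots0$ or $w1\cdots1$. If $c=\delta_0<L'$, it contains $w10\cdots0$. If $c=\delta_0=L'$, it contains $w$.

For the second property, fixing $N-1$ elements of $S$ fixes $N-2$ elements of $S'$. So $\Net'$ takes $\cO(\log^{(k-2)}L')$ values. Every shared prefix is a prefix of a fixed element, so each value of $\Net'$ leaves $\cO(1)$ possibilities for $\Net(S)$.
\end{proof}

For a regime and numbers $E$ and $K$, the \emph{cone} $\mathcal C(E,K)$ is the set of conforming, $K$-separated inputs within distance $E$ of $W_r$. The next lemma lets us treat one cone at a time, with $K$ as large as we wish.

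\begin{lemma}
\label{lem:cover}
Suppose that a number $K$ is assigned to each regime and each $E$. Then finitely many of the resulting cones cover $\Z_{>0}^n$.
\end{lemma}

\begin{proof}
Otherwise there is an ultrafilter $\mathcal U$ on $\Z_{>0}^n$ that contains the complement of each of these cones. All limits below are along $\mathcal U$.

We construct orthonormal vectors $u_1,\dots,u_r$. Given $u_1,\dots,u_{\ell-1}$, let $P$ be the projection on the orthogonal complement of their span. If $\lim\|Px\|$ is finite, stop. Otherwise put $u_\ell=\lim Px/\|Px\|$. Then $\langle x,u_\ell\rangle/\|Px\|\to1$, and the part of $Px$ orthogonal to $u_\ell$ is $o(\|Px\|)$. So the coordinates $t_\ell=\langle x,u_\ell\rangle$, with $t_{r+1}=1$, satisfy $t_\ell/t_{\ell+1}\to+\infty$. The distance from $x$ to the span of the $u_\ell$ has a finite limit.

At each level where a new coordinate vector $e_i$ enters the span, replace $u_\ell$ by the one of $\pm e_i$ that has positive inner product with $u_\ell$. This gives a frame with the same spans. Each new coordinate is a positive multiple of the old one plus a combination of later ones, so $t_\ell/t_{\ell+1}\to+\infty$ still holds.

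The ultrafilter contains a set on which $x\bmod q$ and the signs of all $\varphi\in\Phi$ are constant. Take $x^0$ in this set. By Equation~\eqref{eq:lead}, these signs are the ones prescribed by the frame and $x^0$. We have thus found a regime and an $E$ such that $\mathcal C(E,K)\in\mathcal U$ for every $K$, a contradiction.
\end{proof}

From now on, fix a regime and $E$, and let $K$ be large. Put $\tau_\ell=\lfloor\log t_\ell\rfloor$. On the part of the cone in $\lr1m^n$ we have $t_1\le C_0m$ for a constant $C_0$, so $0\le\tau_\ell\le\log(C_0m)$.

\begin{lemma}
\label{lem:line}
If $x$ and $x'$ lie in the cone and on one line in direction $i$, then $|\tau_\ell(x)-\tau_\ell(x')|=\cO(1)$ for all $\ell\ne\ell(i)$, and
\[
|x_i-x'_i|=\cO\bigl(t_{\ell(i)}(x)+t_{\ell(i)}(x')\bigr).
\]
\end{lemma}

\begin{proof}
Let $\ell\le r$ differ from $\ell(i)$. Then $v_\ell\notin W_{\ell-1}+\R e_i$, so some linear form $\psi$ vanishes on that space and has $\psi(v_\ell)=1$. We have $\psi(x)=\psi(x')$, and by Equation~\eqref{eq:lead} the form $\psi$ is within a factor $2$ of $t_\ell$ on the cone. For the second claim, apply Equation~\eqref{eq:lead} to a linear form that vanishes on $W_{\ell(i)-1}$ and equals $1$ at $e_i$.
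\end{proof}

\subsection{Constructing the Mechanism}

By Equation~\eqref{eq:lead}, there is an integer $g\ge0$ such that every atom of an active clause with level $j\le r$ and $\eta$ terms satisfies $\gamma\ge\eta\,2^{\tau_j-g}$ on the cone. Hence, for every integer $u\le\tau_j$,
\begin{equation}
\label{eq:cert}
\text{rounding each $\beta_h(x)$ down to a multiple of $2^{u-g}$ gives a certificate at $x$.}
\end{equation}
This also holds when $j=r+1$, since then $u\le0$ and the integers $\beta_h(x)$ are unchanged. When a level is usable, we can make the certificate less informative.

\begin{lemma}
\label{lem:cert}
Let $p$ be usable for an atom of level $j$, and let $u$ be an integer. On the points of the cone where $\tau_p\le u\le\tau_j$, one can choose certificates that take $\cO(1)$ values on each line, uniformly in $u$.
\end{lemma}

\begin{proof}
By (U2) and Equation~\eqref{eq:lead}, each $\beta_h-z_h$ is either positive or $\cO(t_p)$. So $\beta_h-z_h\ge-C2^u$ at these points, for a constant $C$. Let $c_h$ be
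\[
\min\bigl(\beta_h(x),\ z_h(x)+\eta(C+1)2^u\bigr)
\]
rounded down to a multiple of $2^{u-g}$. If every minimum equals its first argument, this is a certificate by \eqref{eq:cert}. Otherwise it is one because
\[
\sum_hc_h=\sum_h(c_h-z_h(x))\ge\eta(C+1)2^u-(\eta-1)C2^u-\eta2^{u-g}\ge0.
\]
Each $c_h$ is a multiple of $2^{u-g}$ within $\cO(2^u)$ of $z_h(x)$. It remains to check that $z_h$ varies by $\cO(2^u)$ over the points considered on a line in direction $i$. If $\ell(i)<p$, it is constant by (U1). If $\ell(i)\ge p$, then $t_{\ell(i)}\le t_p<2^{u+1}$ and Lemma~\ref{lem:line} applies.
\end{proof}

For a free atom, take a usable public level $p$ and $u=\tau_p$. By Lemma~\ref{lem:line}, or because $\tau_{r+1}=0$, this $u$ takes $\cO(1)$ values on each line. So free atoms have certificates with $\cO(1)$ values per line.

\begin{proposition}
\label{prop:upper}
Let $\lambda$ be the rate of the description of Lemma~\ref{lem:clauses}. There are deterministic $1$-correct mechanisms for $R$ of capacity $\cO(\lambda(m))$.
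\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cover} it suffices to treat one cone, since we can assign each input to the first cone of a finite cover that contains it and add the capacities. By Lemma~\ref{lem:clauses}, it suffices to choose for each input an active clause and certificates for its atoms, with $\cO(\lambda(m))$ values per line. If some active clause has only free atoms, $\cO(1)$ values suffice. Assume that none does, so that the regime has a selection.

\ourparagraph{Case 1}
Some active clause has no exposed atom. Then every selection contains a sliding atom. Let $k$ be least such that a selection in this regime has rate $\log^{(k)}m$.

Apply Lemma~\ref{lem:net} with this $k$ to the multiset $\tau_1,\dots,\tau_r$. By Lemma~\ref{lem:line}, all but at most one of these numbers take $\cO(1)$ values on a line. So the resulting set $\Net$ takes $\cO(\log^{(k)}m)$ values per line. Say that a sliding atom with run $\lr jp$ is \emph{hit} if $\Net$ meets $[\tau_p,\tau_j]$.

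We claim that, at every input of the cone, some active clause has only free atoms and hit atoms. Otherwise we could form a selection from atoms that are exposed, or sliding and not hit. By the choice of $k$, it has a block of at least $k$ levels. The union of the intervals $[\tau_p,\tau_j]$ over the runs of this block is an interval containing at least $k$ of the $\tau_\ell$. It meets $\Net$, which is a contradiction.

Take the first such clause. For each hit atom, apply Lemma~\ref{lem:cert} with some $u\in\Net\cap[\tau_p,\tau_j]$. Given the line and the value of $\Net$, there are $\cO(1)$ possibilities for the clause, the numbers $u$ and the certificates. This gives $\cO(\log^{(k)}m)$ values per line.

\ourparagraph{Case 2}
Every active clause has an exposed atom. Let $\nu$ be least such that a selection in this regime has rate $m^{1/\nu}$.

We claim that, at every input of the cone, there is an active clause all of whose exposed atoms satisfy
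\begin{equation}
\label{eq:ratio}
t_{\ell_0}/t_j\le(C_0m)^{1/\nu}.
\end{equation}
Otherwise we could form a selection of exposed atoms that violate this inequality. At least $\nu$ of them have disjoint spans. Now $t_{\ell_0}/t_j$ is the product of the ratios $t_\ell/t_{\ell+1}\ge1$ over the span, and the product of all $r$ ratios is $t_1$. This would give $t_1>C_0m$.

Take the first such clause, and for each of its atoms take the certificate \eqref{eq:cert} with $u=\tau_j$. Consider a line in direction $i$ and put $\ell=\ell(i)$. Fix the clause and all $\tau_{\ell'}$ with $\ell'\ne\ell$, for which there are $\cO(1)$ choices.

For each value of $\tau_\ell$, the input $x_i$ ranges within an interval of length $\cO(2^{\tau_\ell})$ by Lemma~\ref{lem:line}. Each $c_h$ is then a monotone function of $x_i$. It is constant if $x_i$ does not occur in $\beta_h$, and otherwise takes $\cO(1+2^{\tau_\ell-\tau_j})$ values. The latter is $\cO(1)$ if $j\le\ell$. If $j>\ell$, the atom is exposed with $\ell_0\le\ell$, so $2^{\tau_\ell-\tau_j}=\cO(m^{1/\nu})$ by \eqref{eq:ratio}.

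The number of values of a tuple of monotone functions is at most the sum of their numbers of values. We finally sum over the $\cO(\log m)$ values of $\tau_\ell$. For each $j>\ell$ the terms $2^{\tau_\ell-\tau_j}$ form part of a geometric progression, so the total is $\cO(\log m+m^{1/\nu})=\cO(m^{1/\nu})$.
\end{proof}

\section{Inevitable Leakage}
\label{sec:lower}

Fix any description of $R$, a regime and a selection $\Sigma$. We have $r\ge1$, since every atom is free when $r=0$. Let $M$ be an $s$-correct mechanism of capacity $\Lambda$. We will construct random inputs on which each selected atom is rarely satisfied unless $\Lambda$ is large.

\subsection{Preliminaries}

For $y\in W_r$, put $M(o\mid y)=M(o\mid\rho(y))$ if $\rho(y)\in\lr1m^n$, and $M(o\mid y)=0$ otherwise. Lemma~\ref{lem:round} gives
\begin{equation}
\label{eq:cap}
\sum_o\sup_{\xi\in\R}M(o\mid y+\xi e_i)\le\Lambda\qquad\text{whenever }e_i\in W_r.
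\end{equation}
We measure volume on $W_r$ in the coordinates $t_1,\dots,t_r$. A \emph{box} is a set
\[
Q=\{y\in W_r\mid T_\ell\le t_\ell(y)<2T_\ell\text{ for all }\ell\le r\},
\]
where $T_{r+1}=1$, $T_\ell\ge2KT_{\ell+1}$ and $T_1\le m/K$. The constant $K$ is taken large enough that $\rho$ maps every box to conforming points of $\lr1m^n$.

Draw $y$ from a mixture of uniform distributions on boxes, and draw $O$ from $M(\cdot\mid y)$. Let $\mathcal E_a$ be the event that $(\rho(y),O)$ satisfies the atom $a$. An acceptable output satisfies every atom of some active clause, so
\begin{equation}
\label{eq:sum}
\sum_{a\in\Sigma}\Pr[\mathcal E_a]\ge s.
\end{equation}
For an atom $a$ of level $j$, put $\Delta_a=\max_h|b_h(O)-z_h(y)|$. On $\mathcal E_a$, the numbers $b_h(O)-z_h(y)$ are bounded above by $\beta_h(\rho(y))-z_h(y)=\cO(t_j)$. They also sum to zero. Hence
\begin{equation}
\label{eq:near}
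\Delta_a=\cO(t_j)\qquad\text{on }\mathcal E_a.
\end{equation}
The next lemma limits how accurate an output can be.

\begin{lemma}
\label{lem:anti}
Let $e_i\in W_r$ and fix a linear form $z$ with $z(e_i)\ne0$. If $y$ is uniform on a box, then for every real function $b$ of the output and every $w>0$,
\[
\Pr\bigl[|b(O)-z(y)|\le w\bigr]=\cO\bigl(\Lambda w/T_{\ell(i)}\bigr).
\]
\end{lemma}

\begin{proof}
Let $f(y)$ be the sum of $M(o\mid y)$ over the $o$ with $|b(o)-z(y)|\le w$. By \eqref{eq:cap}, for every $y$,
\[
\int_\R f(y+\xi e_i)\,d\xi\le2w\Lambda/|z(e_i)|.
\]
Let $Q^+$ be defined by $0\le t_\ell\le3T_\ell$ for all $\ell\le r$. Since $t_\ell(e_i)=0$ for $\ell(i)<\ell\le r$, there is a constant $c>0$ such that $Q\subseteq Q^++\xi e_i$ whenever $0\le\xi\le cT_{\ell(i)}$. Integrating over these $\xi$ gives
\[
cT_{\ell(i)}\int_Qf\le\vol(Q^+)\cdot2w\Lambda/|z(e_i)|.
\]
The claim follows from $\vol(Q^+)=3^r\vol(Q)$.
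\end{proof}

An exposed atom has $z_h(e_i)\ne0$ for some $h$ and some party of level $\ell_0$. So \eqref{eq:near} and Lemma~\ref{lem:anti} give, on each box,
\begin{equation}
\label{eq:exposed}
\Pr[\mathcal E_a]=\cO(\Lambda T_j/T_{\ell_0})\qquad\text{if $a$ is exposed.}
\end{equation}

For a sliding atom with run $\lr jp$, level $p$ is usable and level $p+1$ is not. Hence one of the following holds for some $h$.
\begin{itemize}
\item[(A)] We have $\bar\beta_h(v_\ell)=0$ for $j\le\ell<p$, and $\bar\beta_h(v_p)<0$. For $K$ large, Equation~\eqref{eq:lead} then gives $b_h(O)-z_h(y)\le-ct_p$ on $\mathcal E_a$, for a constant $c>0$.
\item[(B)] We have $z_h(e_{i'})\ne0$ for some party $i'$ of level $p$.
\end{itemize}
Using Lemma~\ref{lem:anti} for (B), we obtain on each box, for all sufficiently large $G$,
\begin{equation}
\label{eq:far}
\Pr[\mathcal E_a\text{ and }\Delta_a\le T_p/G]=\cO(\Lambda/G)\qquad\text{if $a$ is sliding.}
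\end{equation}
A sliding atom also satisfies
\begin{equation}
\label{eq:blind}
z_h(v_\ell)=0\qquad\text{for all $h$ and all private levels $\ell$.}
\end{equation}
This follows from the definition of $z_h$ when $\ell\ge j$, and from (U1) when $\ell<j$.

\subsection{Deriving the Lower Bound}

\begin{proposition}
\label{prop:lower}
If some description of $R$ has a selection of rate $\lambda$, then $\Lambda_s(R,m)=\Omega(\lambda(m))$ for every fixed $s\in(0,1]$.
\end{proposition}

\begin{proof}
We keep the notation above and let $m$ be large.

\ourparagraph{Case 1}
The rate is $m^{1/\nu}$. A finite family of intervals with at most $\nu$ pairwise disjoint members can be met by $\nu$ points: repeatedly take the smallest right end of an interval not yet met. So choose $\nu$ levels that meet all the spans. Put $T_\ell/T_{\ell+1}=cm^{1/\nu}$ at these levels and $T_\ell/T_{\ell+1}=2K$ at the others. For a small constant $c>0$, this defines a box. Equations \eqref{eq:sum} and \eqref{eq:exposed} give $s=\cO(\Lambda m^{-1/\nu})$.

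\ourparagraph{Case 2}
The rate is $\log m$, so every selected run is a single level. Put
\[
L=\lfloor\log m/(2r+2)\rfloor,\qquad A_\ell=2^{(2(r-\ell)+1)L}.
\]
Draw each $T_\ell$ independently and uniformly from $A_\ell,2A_\ell,\dots,2^{L-1}A_\ell$, and draw $y$ uniformly from the resulting box. The coordinates $t_\ell$ are independent, and $t_\ell$ has density at most $2/(Lt_\ell)$ on $[A_\ell,2^LA_\ell)$. Consecutive coordinates have ratio at least $2^L$. By \eqref{eq:exposed}, an exposed atom is satisfied with probability $\cO(\Lambda2^{-L})$.

We claim the following for every party $i$ of level $j\le r$, every fixed linear form $z$ with $z(e_i)=0$, every real function $b$, and all constants $0<c<C$:
\begin{equation}
\label{eq:shell}
\Pr\bigl[ct_j\le|b(O)-z(y)|\le Ct_j\bigr]=\cO(\Lambda/L).
\end{equation}
To see this, write $y=y'+t\,e_i/t_j(e_i)$, where $t=t_j(y)$ and $t_j(y')=0$. This change of variables has Jacobian $1$. It leaves $t_\ell$ unchanged for $\ell>j$, and changes it by at most a factor $2$ for $\ell<j$. So the density of $(y',t)$ is $\cO(\pi(y')/(Lt))$, where
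\[
\pi(y')=\prod_{\ell\le r,\ \ell\ne j}\frac{\mathbf 1[A_\ell/2\le t_\ell(y')\le2^{L+1}A_\ell]}{L\,t_\ell(y')}
\]
has integral $\cO(1)$. Fix $y'$ and $o$. Since $z(y)=z(y')$, the event in \eqref{eq:shell} confines $t>0$ to an interval whose ends have ratio at most $C/c$. The integral of $1/(Lt)$ over it is $\cO(1/L)$. Summing over $o$ with \eqref{eq:cap} and integrating over $y'$ proves the claim.

Now let $a$ be a sliding atom with run $\{j\}$, and let $v_j=\pm e_i$. Then $z_h(e_i)=0$ for all $h$. Under (A), Equation~\eqref{eq:near} shows that $\mathcal E_a$ is contained in an event of the form \eqref{eq:shell}. Under (B), put
\[
z'=z_h-\kappa t_j,\qquad\kappa=z_h(e_{i'})/t_j(e_{i'})\ne0,
\]
so that $z'(e_{i'})=0$. On $\mathcal E_a$, both $|b_h(O)-z_h(y)|$ and $|b_h(O)-z'(y)|$ are $\cO(t_j)$, and one of them is at least $|\kappa|t_j/2$. So $\mathcal E_a$ is covered by two events of the form \eqref{eq:shell}, one for party $i$ and one for party $i'$. Equation~\eqref{eq:sum} now gives $s=\cO(\Lambda/L)$.

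\ourparagraph{Case 3}
The rate is $\log^{(k)}m$ with $k\ge2$. We argue by induction on $k$, for all specifications and all $s$ at once, with Case~2 as the base. Put
\[
G=(\log m)^2,\qquad L=\Bigl\lfloor\frac{\log m}{3(r+1)\log G}\Bigr\rfloor,\qquad s'=\frac{s}{2|\Sigma|}.
\]
For $1\le k'\le k$ we have $\Lambda_{s'}(I_{k'},L)=\Omega(\log^{(k'-1)}L)$. For $k'=1$ this holds because the output must equal the input with probability $s'$, so the capacity is at least $s'L$. For $k'\ge2$ it follows from Example~\ref{ex:ip} and the induction hypothesis.

Consider the mechanisms that are defined on the strictly decreasing tuples of $\lr1L^{k'}$, have outputs in $\lr1L$, and have capacity at most $c\log^{(k-1)}L$. Extending one by a constant output adds at most $1$ to its capacity. So, for a small constant $c>0$, none of them finds an interior point with probability at least $s'$ on every tuple. They form a non-empty compact convex set. By the minimax theorem, there is a distribution $\mu_{k'}$ on decreasing tuples under which each of them succeeds with probability less than $s'$.

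Since $k\ge2$, we have $\log^{(k-1)}L\sim\log^{(k)}m$. It therefore suffices to derive a contradiction from $\Lambda\le c\log^{(k-1)}L$. Note that this inequality implies $\Lambda/G\to0$.

Partition $\lr1r$ into the blocks and the remaining single levels. Number these groups $0,1,\dots$ consecutively, starting from the one containing $r$, and let $g(\ell)$ be the number of the group of $\ell$. Independently for each group, of size $k'$ say, draw the tuple $(\sigma_\ell)$ indexed by its levels from $\mu_{k'}$. Put
\[
T_\ell=G^{3(g(\ell)L+\sigma_\ell)},\qquad y=\sum_{\ell\le r}\theta_\ell T_\ell v_\ell,
\]
where the $\theta_\ell$ are independent and uniform in $[1,2)$. We have $T_\ell/T_{\ell+1}\ge G^3$ and $T_1\le m^{r/(r+1)}$, so this is a mixture of uniform distributions on boxes. By \eqref{eq:exposed}, each exposed atom is satisfied with probability $o(1)$.

Let $a\in\Sigma$ be a sliding atom with run $\lr jp$. We build from it an interior point mechanism $M'$ whose input is the tuple $(\sigma_\ell)$ of the block containing this run. It draws the other $\sigma_\ell$ and all the $\theta_\ell$, runs $M$ on $y$, and outputs the integer nearest to
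\[
\tfrac13\log_G\Delta_a-g(j)L.
\]
If this is undefined or outside $\lr1L$, it outputs $1$.

Fix the random choices that $M'$ makes before running $M$. Every level of the block is private, so changing one input of $M'$ moves $y$ along a coordinate vector. By \eqref{eq:blind}, it changes no $z_h(y)$. The output of $M'$ is thus a fixed function of $O$, and the capacity is at most $\Lambda$ by \eqref{eq:cap}. By convexity, $\Lambda(M')\le\Lambda$. Hence $M'$ finds an interior point with probability less than $s'$.

If $\mathcal E_a$ holds and $\Delta_a>T_p/G$, then $T_p/G<\Delta_a<GT_j$ by \eqref{eq:near}. The output of $M'$ then lies in $[\sigma_p,\sigma_j]$ and is an interior point. With \eqref{eq:far}, this gives $\Pr[\mathcal E_a]\le s'+o(1)$. Equation~\eqref{eq:sum} becomes $s\le s/2+o(1)$, which is the required contradiction.
\end{proof}

\section{Classification of the Least Leakage}
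\label{sec:class}

The two propositions match, and we can state our main result.

\begin{theorem}
\label{thm:main}
Let $R$ be a piecewise affine specification for $n$ parties with one integer input each. There is a function $\lambda$ among
\[
m,\ m^{1/2},\ \dots,\ m^{1/n},\qquad\log m,\ \log^{(2)}m,\ \dots,\ \log^{(n)}m,\qquad1
\]
such that, for every fixed $s\in(0,1]$,
\[
\log\Lambda_s(R,m)=\log\lambda(m)+\cO(1)\qquad\text{as }m\to\infty.
\]
The upper bound is attained by deterministic mechanisms that are always correct. The function $\lambda$ can be computed from a formula for $R$.
\end{theorem}

\begin{proof}
Let $\lambda$ be the rate of the description of Lemma~\ref{lem:clauses}. The bounds are Propositions \ref{prop:upper} and \ref{prop:lower}, together with $\Lambda\ge1$ when $\lambda=1$.

It remains to compute $\lambda$. The selections of a regime and their rates depend on finitely many data. For $x^0$, these are its residue and the signs of the $\varphi(x^0)$. The combinations that occur can be listed by Presburger's theorem. For the frame, they are $r$, the levels $\ell(i)$, the signs of all $\bar\varphi(v_\ell)$ and $\bar\beta_h(v_\ell)$, and which numbers $z_h(e_i)$ with $\ell(i)\le r$ vanish. The last condition involves only the frame and the coefficients of $e_i$ in it. So the existence of a frame with given data is a first-order sentence over the real field, which is decidable by Tarski's theorem \cite{tarski}. We list the data of all regimes and apply Definition~\ref{def:rate}.
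\end{proof}

We call $\lambda$ the \emph{rate of $R$}. By the theorem, it does not depend on the formula chosen for $R$.

\begin{corollary}
Under Assumption~\ref{ass}, the best $s$-correct randomised mechanism leaks only $\cO(1)$ bits less than the best deterministic mechanism that is always correct.
\end{corollary}

\begin{proof}
Both leak $\log\lambda(m)+\cO(1)$ bits by Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}
For fixed $n$ and $s$, the least leakage of publishing a number between the smallest and the largest of $n$ inputs is $\log^{(n)}m+\cO(1)$ bits.
\end{corollary}

\begin{proof}
The case $n=1$ is immediate. Otherwise, the lower bound follows from Example~\ref{ex:ip} and Proposition~\ref{prop:lower}, and the upper bound from Lemma~\ref{lem:net} with $N=k=n$.
\end{proof}

\section{Digital Goods Auctions}
\label{sec:auction}

A seller with unlimited supply announces a positive integer price $o$ and earns $o\cdot|\{i\mid x_i\ge o\}|$. Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted bids. The standard benchmarks for such auctions \cite{goldberg} are
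\[
F_k(x)=\max_{k\le j\le n}j\,x_{(j)},
\]
the best revenue from selling at least $k$ items at one price. For a rational $\alpha\in(0,1]$, let $R_{k,\alpha}$ accept every price that earns at least $\alpha F_k(x)$, however many items it sells. This specification is piecewise affine. The function studied in \cite{auction} is a mechanism for $R_{1,1}$.

\begin{theorem}
\label{thm:auction}
Fix $1\le k\le n$, a rational $\alpha\in(0,1]$ and $s\in(0,1]$. Then
\[
\log\Lambda_s(R_{k,\alpha},m)=
\begin{cases}
\log m+\cO(1)&\text{if }\alpha=1,\\
\log^{(k+1)}m+\cO(1)&\text{if }\alpha<1.
\end{cases}
\]
The upper bounds are attained by deterministic mechanisms that are always correct and run in time polynomial in $\log m$.
\end{theorem}

\begin{proof}
\ourparagraph{Case 1}
Let $\alpha=1$. The optimal price has capacity at most $m$. Conversely, fix $x_2=\dots=x_n=m$ and let $x_1>m-m/n$. Then $F_k(x)\ge nx_1>(n-1)m$, so the only acceptable price is $x_1$. The capacity is therefore at least $sm/n$.

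\ourparagraph{Case 2}
Let $\alpha<1$. For the lower bound, take an integer $N>n/\alpha$. When $x_1\ge\dots\ge x_n$, every acceptable price satisfies $x_k\le No\le Nx_1$. We obtain a description by using the atom $\beta=(Nx_1,-x_k)$, $b=(No,-No)$ for these inputs, and a clause without atoms for the others.

Take the frame $e_1,\dots,e_k$ and $x^0=(1,\dots,1)$. Only the first clause is active. Its atom has level $1$, so $z_1=z_2=0$, and (U2) holds exactly for $p\le k$. The run is $\lr1k$, and Proposition~\ref{prop:lower} gives capacity $\Omega(\log^{(k)}m)$.

For the upper bound, let $u_j=\lfloor\log_{1/\alpha}x_{(j)}\rfloor$ and $J=\lceil2\log_{1/\alpha}n\rceil+1$. Apply Lemma~\ref{lem:net} to the $k$ numbers $u_1,\dots,u_k$, with parameter $k$. Announce the most profitable of the prices
\[
\lceil\alpha^{i-u}\rceil,\qquad u\in\Net,\quad i\in\lr0J.
\]
This takes time polynomial in $\log m$. On a line, the $k$ largest bids consist of $k-1$ fixed values and one more value. So the capacity is $\cO(\log^{(k)}m)$.

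To check the revenue, take $u\in\Net$ with $u_k\le u\le u_1$. If $\alpha^{-u}\ge nx_{(k)}$, the price $\lceil\alpha^{-u}\rceil\le x_{(1)}$ earns at least $nx_{(k)}\ge F_k(x)$. Otherwise, let $j\ge k$ attain $F_k(x)$. Then $x_{(j)}\ge x_{(k)}/n>\alpha^{-u}/n^2$, so $u-J\le u_j\le u$. The price $\lceil\alpha^{-u_j}\rceil$ is thus a candidate. It lies between $\alpha x_{(j)}$ and $x_{(j)}$, so it earns at least $\alpha F_k(x)$.
\end{proof}

\begin{corollary}
For every $n$, each of the $2n+1$ functions in Theorem~\ref{thm:main} is the rate of an $n$-party piecewise affine specification.
\end{corollary}

\begin{proof}
Accepting every output gives the rate $1$, and Theorem~\ref{thm:auction} gives the iterated logarithms. For $1\le\nu\le n$, accept the pair $(i,o)$ if $i<\nu$ and $|o-x_i|\le x_{i+1}$, or if $i=\nu$ and $o=x_\nu$.

Describe this by one clause for each $i\in\lr1\nu$, with the atom $\beta=(x_i+x_{i+1},\,x_{i+1}-x_i)$ for $i<\nu$ and $\beta=(x_\nu,-x_\nu)$ for $i=\nu$, and with $b=(o,-o)$. For the frame $e_1,\dots,e_\nu$ and $x^0=(1,\dots,1)$, the $i$-th atom is exposed with span $\{i\}$. So the rate is at least $m^{1/\nu}$.

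Conversely, the product of $x_1/x_2,\dots,x_{\nu-1}/x_\nu$ and $x_\nu$ is at most $m$, so one of these numbers is at most $m^{1/\nu}$. If it is $x_\nu$, output $(\nu,x_\nu)$. If it is $x_i/x_{i+1}$, output $i$ together with $x_i$ rounded down to a multiple of $2^{\lfloor\log x_{i+1}\rfloor}$. For each $i$, this takes $\cO(m^{1/\nu})$ values on a line in direction $i$ and $\cO(\log m)$ values on any other line.
\end{proof}

\section{Discussion}
\label{sec:discu}

Both restrictions on specifications matter. If multiplication is allowed, new rates appear, such as $m^{2/3}$ for the output $\lfloor x_1^{2/3}\rfloor$. The rate also ceases to be computable. Indeed, given an integer polynomial $P$, require $o=x_1$ when $P(x_2,\dots,x_n)=0$ and accept every output otherwise. The least leakage is unbounded exactly when $P$ has a root in positive integers, which is undecidable \cite{mat}. If a party may hold two integers, then publishing one of them and the bit length of the other has capacity of order $m\log m$. We leave the classification for vector inputs open.

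Our measure is a worst case over priors, whereas \cite{auction} fixes the uniform prior. The upper bounds therefore apply to uniform inputs, but the lower bounds need not. They describe what can be promised to a participant who does not know the attacker's beliefs, or who fears that the other parties collude.

The additive constants depend on the specification and on the success probability, and we have not optimised them. At practical input sizes they can exceed the higher iterated logarithms, and randomisation may usefully reduce them. The general mechanism comes from a compactness argument, and we claim efficiency only for the auction mechanism. Like the optimal price itself, that mechanism comes with no guarantee of truthful bidding.

\section{Conclusion}
\label{sec:conclu}

We determined, up to a constant number of bits, how much the output of a secure computation must reveal about one input under worst-case independent priors. The result covers every fixed piecewise affine specification with one integer per party. For $n$ parties there are exactly $2n+1$ possible answers, the answer is computable, and deterministic mechanisms attain it. For digital goods auctions, approximating the best revenue from at least $k$ sales within a fixed factor below one costs $\log^{(k+1)}m+\cO(1)$ bits. Nearly all the leakage of the optimal price can thus be avoided, although an unbounded amount always remains.

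\end{document}
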